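# Estimation of functions with smooth edges: a rate barrier for shrinkage in arbitrarily redundant frames

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a function on $[0,1]^d$, $d\ge2$, that jumps across a smooth edge and is observed in Gaussian white noise of variance $1/n$. A direct estimator multiplies each frame coefficient, or each orthogonal block of coefficients, by a factor in $[0,1]$ determined by its magnitude, and then applies the canonical reconstruction. The frame and the rules are non-random but may depend on $n$. The condition number of the frame is bounded, and its redundancy is unrestricted. We prove that every such estimator has maximal quadratic risk at least $n^{-2/(d+1)-o(1)}$ over two-valued functions with a quadratic edge and unknown contrast. On this family, locating the edge first gives risk $O(n^{-1}\log n)$. The exponent $2/(d+1)$ is sharp. For two-valued functions with edges of Hölder smoothness $\alpha\ge1$, direct estimators reach the minimax exponent if and only if $\alpha\le2$. The bound concerns the error after reconstruction, so it accounts for all noise cancellation obtained by cycle spinning or by averaging over bases.

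*Key words:* cycle spinning; decoupling; edge detection; minimax rates; piecewise-smooth functions; redundant frames; thresholding.

## 1 Introduction

Photographs, tomographic slices and geological sections typically consist of smooth regions separated by sharp edges. There are two main ways of recovering such an object from noisy data. A *direct* method expands the data in a fixed system of functions, shrinks the coefficients and transforms back. A *two-step* method locates the discontinuities and then smooths on each side of them. Abramovich, Antoniadis and Pensky (2006) contrasted the two on the interval and built their amalgamated splines on the second, pointing to the artifacts left by wavelet shrinkage. Rates hardly decide that comparison, since on the interval wavelet thresholding is minimax up to a logarithm. The artifacts are also much reduced by making the transform redundant, as in cycle spinning (Coifman and Donoho, 1995). Does a sufficiently rich transform always make the detection step unnecessary?

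In the plane this becomes a question about rates. If the regions and the edges have smoothness $\alpha$, methods based on edge estimation attain the minimax rate $n^{-\alpha/(\alpha+1)}$ (Korostelev and Tsybakov, 1993). Thresholding in the curvelet frame of Candès and Donoho (2004) nearly attains it for $\alpha=2$. Dossal, Le Pennec and Mallat (2011) cover $\alpha>2$ by selecting a basis from the data, and note that no fixed representation is known to do so. Schäfer (2016) proved a barrier at $\alpha=2$ for $N$-term approximation by curvelet-type systems, leaving general frames open. Hypercube bounds (Donoho, 2001) constrain adaptive methods too, and so cannot separate the two approaches.

The statistical question has a further difficulty, which no bound on the decay of coefficients would remove. In an orthonormal basis the risk is the sum of the risks of the coefficients. In a redundant tight frame this sum is only an upper bound, because errors cancel in the reconstruction (e.g. Raphan and Simoncelli, 2008). This cancellation is the reason for using redundancy, and a lower bound has to allow for all of it.

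We prove such a bound in every dimension $d\ge2$. It covers frames of bounded condition number and arbitrary redundancy, with canonical reconstruction and non-random shrinkage rules acting on single coefficients or orthogonal blocks. None of these estimators improves on the rate $n^{-2/(d+1)}$ by a power of $n$, even if only the contrast and $d+1$ parameters of the edge are unknown. The exponent is attained. Hence two-step estimation is polynomially better than all of them as soon as the edge has more than two derivatives.

The proof has two parts. First, a shrinkage estimator with small risk yields frame multipliers of small Hilbert–Schmidt norm that pass a thin layer along the edge. Second, no frame has such multipliers for many edges at once. The reason is that a coefficient of the layer, viewed as a function of the edge parameters, has its spectrum on a cone, so the decoupling theorem of Bourgain and Demeter (2015) applies to it.

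Section 2 gives the model and the background. Section 3 states the two parts of the argument, and Section 4 derives the rates. Section 5 discusses their scope. The proofs are collected in the Appendix.

## 2 Formulations and background

### 2.1 The model

Let $d\ge2$, $\nu=d-1$ and $Q=[0,1]^\nu$. Points of $[0,1]^d$ are written $(x,y)$ with $x\in Q$. For an unknown $f\in\mathbb H=L_2([0,1]^d)$ we observe
$$Y(g)=\langle f,g\rangle+n^{-1/2}\xi(g),\qquad g\in\mathbb H,$$
where $\xi$ is standard Gaussian white noise. The risk is $R(\hat f,f)=\mathbb E\|\hat f-f\|^2$.

An edge $q:Q\to[1/4,3/4]$ defines the function $f_q(x,y)=I\{y\le q(x)\}$. For $\alpha\ge1$ and $L>0$, let
$$\mathcal H(\alpha,L)=\{af_q:\ 0<a\le2,\ \|q-1/2\|_{C^\alpha}\le L\},$$
where $C^\alpha$ is the Hölder space. We call $a$ the contrast.

The lower bounds use a much smaller family. Put $\gamma(x)=(1,x,|x|^2)\in\mathbb R^{d+1}$. Fix $0<\rho\le1/(16d)$ and any measurable $q_0:Q\to[3/8,5/8]$, and set
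$$q_z(x)=q_0(x)+z\cdot\gamma(x),\qquad f_z=f_{q_z},\qquad z\in Z=[-\rho,\rho]^{d+1}. \tag{1}$$
The estimator is allowed to know $q_0$ and $\rho$.

### 2.2 Direct estimators

A *direct estimator* has the form
$$\hat f=S^{-1}\sum_{k\ge1}\mu_k\,w_k(\|P_kY\|)\,P_kY,\qquad S=\sum_{k\ge1}\mu_kP_k. \tag{2}$$
Its ingredients are non-random, may depend on $n$, and satisfy the following conditions:

**D1:** The $P_k$ are orthogonal projections of finite rank, $\mu_k>0$, and $\kappa I\le S\le I$ for a given $\kappa>0$.

**D2:** The $w_k:[0,\infty)\to[0,1]$ are Borel functions.

The series is understood in mean square. If it does not converge, the risk is taken to be infinite. We denote this class by $\mathcal D(\kappa)$, and call an estimator *monotone* if every $w_k$ is nondecreasing.

A frame $\{\phi_k\}$ with bounds $\kappa$ and $1$ corresponds to $\mu_kP_k=\phi_k\otimes\phi_k$. In that case (2) is coefficientwise shrinkage followed by reconstruction with the canonical dual frame. Hard and soft thresholding, SCAD and the bridge rules with exponent in $(0,2]$ are monotone. Each coefficient may have its own rule and threshold. Higher ranks give block rules, such as that of Cai (1999).

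Any finite average of direct estimators with $S=I$ is again one. Thus $\mathcal D(1)$ includes cycle spinning over any number of shifts, rotations or unrelated bases.

### 2.3 Decoupling for the cone

Let $p=2(d+1)/(d-1)>2$. For an integer $K\ge2$, divide $Q$ into cubes $\sigma$ of side $1/K$, and put $\Gamma_\sigma=\{\eta\gamma(x):x\in\sigma,\ 1\le\eta\le2\}$. The *spectrum* of a function is the support of its Fourier transform.

We use Theorem 1.2 of Bourgain and Demeter (2015) in the following standard form. If $G_\sigma$ are Schwartz functions on $\mathbb R^{d+1}$ whose spectra lie within distance $C_0K^{-2}$ of $\Gamma_\sigma$, then for every $\varepsilon>0$,
$$\Big\|\sum_\sigma G_\sigma\Big\|_p\le C(d,C_0,\varepsilon)\,K^\varepsilon\Big(\sum_\sigma\|G_\sigma\|_p^2\Big)^{1/2}. \tag{3}$$
To match their coordinates, note that an invertible linear map sends $\gamma(x)$ to $(2x,1-|x|^2,1+|x|^2)$. It carries the $\Gamma_\sigma$ to boundedly overlapping sectors of aperture $O(1/K)$ in a fixed truncated light cone.

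## 3 Shrinkage in a redundant frame

### 3.1 From risk to multipliers

For a sequence $v=(v_k)$ in $[0,1]$, define the *multiplier*
$$A[v]=\sum_k\mu_kv_kP_k .$$
Then $0\le A[v]\le S$. We write $u\vee v$ for the coordinatewise maximum and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Recall that $0\le A\le B$ implies $\|A\|_{HS}\le\|B\|_{HS}$. Define
$$R_*(f)=\inf_v\big\{\|(S-A[v])f\|^2+n^{-1}\|A[v]\|_{HS}^2\big\}. \tag{4}$$
This is a lower bound for the risk of an oracle that chooses $v$ knowing $f$ and returns $S^{-1}A[v]Y$. It is the analogue, after reconstruction, of the ideal risk of Donoho and Johnstone (1994).

Let $\bar w_k(r)=\mathbb E\,w_k(\sqrt{X/n})$, where $X$ is noncentral $\chi^2$ with $\operatorname{rank}P_k+2$ degrees of freedom and noncentrality $nr^2$. Given $f$, put $r_k=\|P_kf\|$ and let $\Pi_k$ be the projection on the span of $P_kf$. Set
$$m(f)=\sum_k\mu_k\bar w_k(r_k)P_kf,\qquad J(f)=\sum_k\mu_k\big\{\bar w_k(r_k)P_k+r_k\bar w_k'(r_k)\Pi_k\big\}.$$
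These are the mean of $S\hat f$ and its Jacobian.

**Proposition 3.1** *For every direct estimator and every $f\in\mathbb H$,*
$$R(\hat f,f)\ge R_0(f):=\|m(f)-Sf\|^2+n^{-1}\|J(f)\|_{HS}^2 .$$
*The function $R_0$ is lower semicontinuous. If the estimator is monotone, then $R_0\ge R_*$.*

The next statement shows that an estimator which recovers two functions at a range of contrasts must pass their difference.

**Proposition 3.2** *Let $\hat f\in\mathcal D(\kappa)$. Either let $\mathcal A=(0,1]$, or let $\hat f$ be monotone and $\mathcal A=[1,2]$. There are continuous functions $u_k:\mathbb H\to[0,1]$ with the following property. Suppose that $0<b\le1$, that $\|f\|,\|f'\|\le1$, and that $R_0(af),R_0(af')\le b^2$ for all $a\in\mathcal A$. Then*

1. $\|A[u(f)]\|_{HS}\le2\sqrt n\,b$;
2. *if $g=f'-f$ satisfies $\|g\|\ge4\kappa^{-1}b\log^2(e/b)$, then*
$$\langle A[u(f)\vee u(f')]g,g\rangle\ge\frac{\kappa}{16}\|g\|^2 .$$

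### 3.2 Multipliers that pass a thin layer

For $0<h\le1/4$, consider the unit vector
$$g_{z,h}=h^{-1/2}I\{q_z(x)<y\le q_z(x)+h\}.$$
With $\mathbf e=(1,0,\dots,0)$ we have $f_{z+h\mathbf e}-f_z=\sqrt h\,g_{z,h}$. Differencing indicators to isolate one scale is familiar from lower bounds for $N$-term approximation (Kashin, 2002). We write $\operatorname{av}$ for the average over $z\in Z$.

**Proposition 3.3** *For all $\varepsilon,\delta>0$ there is $C=C(d,\rho,\varepsilon,\delta)$ such that, for every system satisfying **D1**, all measurable $v_k:Z\to[0,1]$ and all $0<h\le1/4$,*
$$\operatorname{av}\langle A[v(z)]g_{z,h},g_{z,h}\rangle\le\delta+Ch^{\nu/4-\varepsilon}\operatorname{av}\|A[v(z)]\|_{HS}. \tag{5}$$

A single layer is passed by an operator of rank one. By (5), multipliers taken from a common frame can pass a fixed share of the layers only if their squared Hilbert–Schmidt norm reaches nearly $h^{-\nu/2}$. This is the number of flat pieces of width $\sqrt h$ in a layer.

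## 4 Optimal rates for direct estimators

Our main result is the following.

**Theorem 4.1** *Let $d\ge2$ and $\kappa,\varepsilon,\delta>0$. There is $n_0=n_0(d,\rho,\kappa,\varepsilon,\delta)$ such that, for every $n\ge n_0$, every family (1) and every $\hat f\in\mathcal D(\kappa)$,*
$$\sup_{0<a\le1}R(\hat f,af_z)\ge n^{-2/(d+1)-\varepsilon}$$
*for all $z\in Z$ outside a set of measure at most $\delta|Z|$. If $\hat f$ is monotone, the same holds with the supremum over $1\le a\le2$.*

The barrier is therefore met by most small quadratic perturbations of any given edge. For monotone rules, it is met by jumps bounded away from zero. It also applies to every class of piecewise-smooth functions that contains such a family with the corresponding contrasts.

The exponent cannot be improved.

**Proposition 4.1** *Let $\alpha\ge1$, $\bar\alpha=\min(\alpha,2)$ and $\varepsilon>0$. For each $n$ there is a monotone $\hat f\in\mathcal D(1)$ with*
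$$\sup_{f\in\mathcal H(\alpha,L)}R(\hat f,f)\le C(d,\alpha,L,\varepsilon)\,n^{-\bar\alpha/(\bar\alpha+d-1)+\varepsilon}.$$

For comparison, take a finite set $\mathcal N$ of edges and define a two-step estimator $\tilde f$ as follows:

1. choose $\hat q\in\mathcal N$ to maximize $Y(f_q)^2/\|f_q\|^2$;
2. average the data under this edge, so that $\tilde f=Y(f_{\hat q})f_{\hat q}/\|f_{\hat q}\|^2$.

The next result is classical (see Korostelev and Tsybakov, 1993). We include a short proof for the present model.

**Proposition 4.2** *For suitable $\mathcal N$, the maximal risk of $\tilde f$ over $\mathcal H(\alpha,L)$ is $O(n^{-\alpha/(\alpha+d-1)})$. No estimator has a better rate, even if $a=1$ is known. For another choice of $\mathcal N$, its maximal risk over $\{af_z:0<a\le2,\ z\in Z\}$ is $O(n^{-1}\log n)$.*

For $\alpha>2$, apply Theorem 4.1 with $q_0=1/2$ and $\rho$ small. For $\alpha\le2$, use the lower bound of Proposition 4.2. Together with Proposition 4.1, this gives the exact exponent.

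**Corollary 4.1** *For $d\ge2$, $\alpha\ge1$, $L>0$ and $0<\kappa\le1$,*
$$\inf_{\hat f\in\mathcal D(\kappa)}\ \sup_{f\in\mathcal H(\alpha,L)}R(\hat f,f)=n^{-\bar\alpha/(\bar\alpha+d-1)+o(1)}.$$
*Thus direct estimators reach the minimax exponent if and only if $\alpha\le2$.*

A weaker polynomial barrier survives even when the multipliers are chosen with knowledge of $f$.

**Theorem 4.2** *Let $d\ge2$ and $\kappa,\varepsilon,\delta>0$. For $n\ge n_0(d,\rho,\kappa,\varepsilon,\delta)$, every family (1) and every system satisfying **D1**,*
$$R_*(f_z)\ge n^{-4/(d+3)-\varepsilon}$$
*for all $z\in Z$ outside a set of measure at most $\delta|Z|$.*

**Remark 4.1** The bound of Theorem 4.2 also applies to data-driven soft thresholds. Let $\hat f_1,\dots,\hat f_N$ be soft thresholding estimators in one frame, each using finitely many coefficients. Each $\|\hat f_l-f\|$ is a $\kappa^{-1}n^{-1/2}$-Lipschitz function of the noise. Gaussian concentration and Proposition 3.1 give
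$$\mathbb E\min_l\|\hat f_l-f\|\ge R_*(f)^{1/2}-\kappa^{-1}n^{-1/2}\big(1+\sqrt{2\log N}\big).$$
If $\log N\le n^\beta$ for a fixed $\beta<(d-1)/(d+3)$, the last term is negligible. The bound then holds for any method of selecting $l$, including cross-validation.

## 5 Concluding remarks

For edges with more than two derivatives in dimension $d\ge2$, the two-step approach has a polynomial advantage over all estimators of the form (2). No choice of frame, of shrinkage rules or of the amount of averaging removes it. In the plane, the curvelet exponent $2/3$ is the best that these estimators can achieve.

The results leave a factor $n^{o(1)}$ undetermined, and we do not claim that the exponent in Theorem 4.2 is sharp. Theorem 4.1 does not cover frames or thresholds selected from the data, non-canonical reconstructions, or iterated shrinkage. Nor does it cover rules in which a coefficient is shrunk according to coefficients outside its own block.

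## 6 Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, $h$, $q_0$, the frame or the shrinkage rules.

### 6.1 Proof of Proposition 3.1

We first recall an identity from Stein estimation (see Judge and Bock, 1978). Let $V\sim N(\vartheta,n^{-1}I_s)$. Let $\pi_j$ be the Poisson probabilities with mean $n|\vartheta|^2/2$, and put $c_j=\mathbb E\,w\big(\sqrt{\chi^2_{s+2j}/n}\big)$. Then $\mathbb E\,w(|V|)=\sum_j\pi_jc_j$. Differentiation in $\vartheta$ gives
$$\mathbb E\,w(|V|)(V-\vartheta)=\vartheta\sum_j\pi_j(c_{j+1}-c_j).$$
Consequently,
$$\mathbb E\,w(|V|)V=\vartheta\sum_j\pi_jc_{j+1}=\bar w(|\vartheta|)\vartheta .$$
The Poisson series shows that $\bar w$ is a smooth function of $r^2$ with values in $[0,1]$, and that $|r\bar w'(r)|\le nr^2$. It also shows that $\bar w$ is nondecreasing whenever $w$ is.

In particular, the $k$-th term of $\langle J(f)g,g'\rangle$ is bounded by $(1+n\|f\|^2)\mu_k\|P_kg\|\|P_kg'\|$, which is summable by **D1**. By dominated convergence, $J(f)$ and $m(f)$ are well defined and weakly continuous in $f$. Hence $R_0$ is lower semicontinuous.

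Let $T_N$ be the $N$-th partial sum of the series for $S\hat f$ in (2). Its mean and the Jacobian of its mean are the partial sums $m_N$ and $J_N$. For an orthonormal basis $(e_i)$, differentiation of the Gaussian density gives
$$J_Ne_i=\sqrt n\,\mathbb E[\xi(e_i)(T_N-m_N)].$$
The variables $\xi(e_i)$ are orthonormal, so Bessel's inequality yields the information bound
$$\|J_N\|_{HS}^2\le n\,\mathbb E\|T_N-m_N\|^2 .$$
If the risk is finite, let $N\to\infty$ and apply Fatou's lemma to the matrix entries. Since $\|S\|\le1$,
$$R(\hat f,f)\ge\mathbb E\|S\hat f-Sf\|^2\ge R_0(f).$$

Finally, with $v_k=\bar w_k(r_k)$ we have $m(f)=A[v]f$. In the monotone case also $J(f)\ge A[v]$, so $R_0(f)\ge R_*(f)$. □

### 6.2 Proof of Proposition 3.2

Put $\tilde b=b\log^2(e/b)$. We take $u_k(f)$ to be a function of $r_k$, also denoted $u_k(r_k)$. In both cases we construct a map $M(f)=\sum_k\mu_kH_k(P_kf)$, with $H_k$ acting in the range of $P_k$, such that
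$$\|M(f)-Sf\|\le\tilde b,\qquad\|M(f')-Sf'\|\le\tilde b, \tag{6}$$
$$\|H_k(\vartheta')-H_k(\vartheta)\|\le8\max\{u_k(\|\vartheta\|),u_k(\|\vartheta'\|)\}\,\|\vartheta'-\vartheta\|. \tag{7}$$
These imply
$$\kappa\|g\|^2\le\langle Sg,g\rangle\le8\langle A[u(f)\vee u(f')]g,g\rangle+2\tilde b\|g\|,$$
which gives statement 2.

*The monotone case, $\mathcal A=[1,2]$.* Put $u_k(r)=\bar w_k(2r)$. Then $A[u(f)]\le J(2f)$, which gives statement 1. Let
$$M(f)=\int_1^2m(af)\,\frac{da}a,\qquad H_k(\vartheta)=\vartheta\int_1^2\bar w_k(a\|\vartheta\|)\,da .$$
The bias bound at the points $af$ and $af'$ gives (6).

At radius $r$, the Jacobian of $H_k$ has tangential eigenvalue $\int_1^2\bar w_k(ar)\,da$ and radial eigenvalue $2\bar w_k(2r)-\bar w_k(r)$. Both lie in $[0,2u_k(r)]$. The function $u_k$ is nondecreasing, and the norm on a segment is largest at an endpoint. This proves (7).

*The general case, $\mathcal A=(0,1]$.* Define
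$$w_k^{(0)}=\bar w_k,\qquad w_k^{(i)}(r)=\int_0^1w_k^{(i-1)}(ar)\,da .$$
These functions take values in $[0,1]$, and $(rw_k^{(i)})'=w_k^{(i-1)}\ge0$. Moreover, $w_k^{(i)}(r)=\int_0^1\bar w_k(ar)\lambda_i(a)\,da$, where $\lambda_i(a)=\log^{i-1}(1/a)/(i-1)!$ is a probability density. Termwise integration, justified by the bound in Section 6.1, gives
$$\int_0^1J(af)\lambda_i(a)\,da=\sum_k\mu_k\big\{w_k^{(i)}(r_k)(P_k-\Pi_k)+w_k^{(i-1)}(r_k)\Pi_k\big\}.$$
Each of these operators has Hilbert–Schmidt norm at most $\sqrt n\,b$. Put $u_k=(w_k^{(1)}+w_k^{(2)})/2$. The sum of the operators for $i=1,2,3$ dominates $2A[u(f)]$, and statement 1 follows.

Now let
$$M(f)=\int_0^1m(af)\lambda_2(a)\,\frac{da}a,\qquad H_k(\vartheta)=w_k^{(2)}(\|\vartheta\|)\vartheta .$$
Since $0\le S-A[v]\le I$ for every $v$, we have $\|m(af)-aSf\|\le\min(a,b)$. Then (6) follows from
$$\int_0^1\min(a,b)\log(1/a)\,\frac{da}a\le\tilde b .$$

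For (7), assume $r=\|\vartheta'\|\ge\|\vartheta\|$, and recall that $rw_k^{(i)}(r)$ is nondecreasing for $i\ge1$. If $\|\vartheta'-\vartheta\|\ge r/2$, the left side of (7) is at most
$$2rw_k^{(2)}(r)\le8u_k(r)\|\vartheta'-\vartheta\|.$$
Otherwise the segment from $\vartheta$ to $\vartheta'$ lies at radii $t\in[r/2,r]$. There the Jacobian of $H_k$ has eigenvalues $w_k^{(i)}(t)\le2w_k^{(i)}(r)\le4u_k(r)$, $i=1,2$. This proves (7). □

### 6.3 Proof of Proposition 3.3

Fix a Schwartz function $\zeta$ on $\mathbb R^{d+1}$ with spectrum in the unit ball and $|\zeta|\ge1$ on $[-1,1]^{d+1}$. The following lemma is a weighted variant of refined decoupling. Its induction on scales follows Guth, Iosevich, Ou and Wang (2020); see also Harris (2022) for the cone.

**Lemma 6.1** *For every $\varepsilon>0$ there is $C=C(d,\varepsilon)$ with the following property. For each $\Lambda\ge1$ there are a partition of $Q$ into congruent cubes $\theta$ of side at most $C\Lambda^{-1/2}$ and probability densities $\omega_\theta$ on $\mathbb R^{d+1}$ such that, for every $G\in L_1(Q\times[1,2])$, the functions*
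$$F_\tau(z)=\zeta(z)\int_\tau\int_1^2G(x,\eta)e^{i\Lambda\eta z\cdot\gamma(x)}\,d\eta\,dx,\qquad W=\sum_\theta|F_\theta|^2*\omega_\theta$$
*satisfy*
$$\int|F_Q|^pW^{1-p/2}\le C\Lambda^\varepsilon\sum_\theta\int|F_\theta|^2 .$$
*The left side is taken to be zero if $W\equiv0$.*

**Proof of Lemma 6.1:** Let $K$ be a large integer, chosen below, and let $j_*$ be the largest integer with $K^{2j_*}\le\Lambda$. Consider the $K$-adic cubes $\tau\subset Q$ of generations $0,\dots,j_*$. The cubes $\theta$ are those of the last generation, so their side is at most $K\Lambda^{-1/2}$. Define norms and densities by
$$\|z\|_\tau=\Lambda\sup_{x\in\tau}|z\cdot\gamma(x)|,\qquad\omega_\theta(z)=c_\theta(1+K^{-2}\|z\|_\theta)^{-(d+2)},$$
and put
$$W_\tau=\sum_{\theta\subset\tau}|F_\theta|^2*\omega_\theta,\qquad\mathcal I(\tau)=\int|F_\tau|^pW_\tau^{1-p/2}.$$
Either $W_\tau$ is positive everywhere, or $W_\tau$ and $F_\tau$ vanish identically. We omit cubes of the second kind.

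*Rescaling.* Given $\tau=x_\tau+\ell Q$, introduce linear coordinates $s=s(z)$ by the identity
$$s\cdot\gamma(t)=\Lambda z\cdot\gamma(x_\tau+\ell t),\qquad t\in Q.$$
This is possible because the span of $1,x_1,\dots,x_\nu,|x|^2$ is invariant under translations and dilations. With $C_d$ depending only on $d$, we have
$$|z|\le C_d(\Lambda\ell^2)^{-1}|s|,\qquad\|z\|_\tau\le C_d|s|.$$
Thus, as a function of $s$, $\zeta$ has spectrum in the ball of radius $C_d(\Lambda\ell^2)^{-1}$.

*One step.* Let $\tau$ have generation less than $j_*$, so that $\Lambda\ell^2\ge K^2$, and work in its coordinates $s$. For each child $\tau'$ of $\tau$, the spectrum of $F_{\tau'}$ lies within $C_dK^{-2}$ of the corresponding sector $\Gamma_\sigma$.

For $\theta\subset\tau$ we have $\|\cdot\|_\theta\le\|\cdot\|_\tau$. By the triangle inequality in the definition of $\omega_\theta$, each of the functions $V=W_\tau$ and $V=W_{\tau'}$ satisfies
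$$V(s+s')\le C_d(1+K^{-2}|s'|)^{d+2}V(s)\qquad\text{for all }s,s'.$$
Put $\chi_o(s)=\zeta((s-o)/K^2)$ for $o\in\mathbb R^{d+1}$. The last inequality, used in both directions, gives
$$K^{-2(d+1)}\int|\chi_o(s)|^pV(o)^{1-p/2}\,do\asymp V(s)^{1-p/2}, \tag{8}$$
with constants depending only on $d$.

Multiplication by $\chi_o$ enlarges spectra by at most $K^{-2}$. Apply (3) with $\varepsilon/p$ in place of $\varepsilon$, and then Hölder's inequality together with $W_\tau=\sum_{\tau'}W_{\tau'}$:
$$\|F_\tau\chi_o\|_p^p\le CK^\varepsilon\Big(\sum_{\tau'}\|F_{\tau'}\chi_o\|_p^2\Big)^{p/2}\le CK^\varepsilon W_\tau(o)^{p/2-1}\sum_{\tau'}\|F_{\tau'}\chi_o\|_p^p\,W_{\tau'}(o)^{1-p/2}.$$
Multiply by $W_\tau(o)^{1-p/2}$, integrate in $o$ and use (8). The Jacobian of the change of coordinates is the same on both sides, so
$$\mathcal I(\tau)\le C_1K^\varepsilon\sum_{\tau'}\mathcal I(\tau'),$$
where $C_1$ does not depend on $K$. Fix $K$ with $K^\varepsilon\ge C_1$. Iteration gives
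$$\mathcal I(Q)\le K^{2\varepsilon j_*}\sum_\theta\mathcal I(\theta)\le\Lambda^\varepsilon\sum_\theta\mathcal I(\theta).$$

*The last generation.* Here $\Lambda\ell^2\ge1$, so in the coordinates of $\theta$ the spectrum of $F_\theta$ lies in a ball of radius $C_d$. Hence $F_\theta=F_\theta*\Xi$ for a fixed Schwartz function $\Xi$. In these coordinates, $|\Xi|$ is at most $C_dK^{2(d+1)}$ times the density corresponding to $\omega_\theta$. By the Cauchy–Schwarz inequality, $|F_\theta|^2\le CW_\theta$. Therefore $\mathcal I(\theta)\le C\int|F_\theta|^2$. □

We now prove the proposition. Write $A_z=A[v(z)]$. Choose an orthonormal basis in the range of each $P_k$ and multiply it by $\sqrt{\mu_k}$. After relabelling,
$$A_z=\sum_kv_k(z)\,\phi_k\otimes\phi_k,\qquad\sum_k|\langle g,\phi_k\rangle|^2\le\|g\|^2 .$$
Extend the $\phi_k$ by zero to $Q\times\mathbb R$ and allow complex-valued $g$.

*One frequency band.* Let $\psi\in L_2(\mathbb R)$ have norm at most one and spectrum in $[1,2]$. For $\Lambda\ge1$, put
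$$U_z(x,y)=\Lambda^{1/2}\psi\big(\Lambda(y-q_z(x))\big).$$
Let $I_\tau$ denote multiplication by $I\{x\in\tau\}$. Then $\|I_\tau U_z\|^2\le|\tau|$. By Fourier inversion in $y$, the function
$$F^k_\tau(z)=\zeta(z)\langle\phi_k,I_\tau U_z\rangle$$
has the form required in Lemma 6.1. The edge $q_0$ only contributes a factor $e^{i\Lambda\eta q_0(x)}$ to $G$. Let $W^k$ be the corresponding weight.

For $T>0$ and $z\in Z$, separating the cases $|F^k_Q|^2\le TW^k$ and $|F^k_Q|^2>TW^k$ gives
$$\langle A_zU_z,U_z\rangle\le T\sum_kv_k(z)W^k(z)+T^{1-p/2}\sum_k|F^k_Q(z)|^pW^k(z)^{1-p/2}. \tag{9}$$
By the lemma and the Bessel inequality, the integral of the second sum is at most
$$C\Lambda^\varepsilon\int|\zeta(z)|^2\sum_\theta\|I_\theta U_z\|^2\,dz\le C\Lambda^\varepsilon .$$
The densities $\omega_\theta$ do not depend on $k$, so the first sum equals
$$\sum_\theta\int\omega_\theta(z-z')|\zeta(z')|^2\langle A_zI_\theta U_{z'},I_\theta U_{z'}\rangle\,dz'\le C\sum_\theta|\theta|\,\|I_\theta A_zI_\theta\|_{HS}.$$
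There are $1/|\theta|$ cubes, and $\sum_\theta\|I_\theta A_zI_\theta\|_{HS}^2\le\|A_z\|_{HS}^2$. The first sum is therefore at most
$$C|\theta|^{1/2}\|A_z\|_{HS}\le C\Lambda^{-\nu/4}\|A_z\|_{HS}.$$
Given $\delta'>0$, take $T=(C\Lambda^\varepsilon/\delta')^{2/(p-2)}$ in (9). After renaming $\varepsilon$, we obtain
$$\operatorname{av}\langle A_zU_z,U_z\rangle\le\delta'+C(d,\rho,\varepsilon,\delta')\,\Lambda^{-\nu/4+\varepsilon}\operatorname{av}\|A_z\|_{HS}. \tag{10}$$
Since $A_z$ is real, the same bound holds for $\bar U_z$.

*The whole layer.* Let $\psi_j$ be the part of $I_{(0,1]}$ with spectrum in $[2^j,2^{j+1}]$. Choose $N=N(\delta)$ so that
$$I_{(0,1]}=\sum_{|j|\le N}(\psi_j+\bar\psi_j)+\psi_*,\qquad\|\psi_*\|^2\le\delta/4 .$$
If $h>2^{-N}$, then (5) follows from $\langle A_zg_{z,h},g_{z,h}\rangle\le\|A_z\|_{HS}$.

Otherwise, $g_{z,h}$ is a sum of $N'=4N+2$ functions of the form $U_z$ or $\bar U_z$, with $\Lambda=2^j/h\ge1$, and a remainder of squared norm at most $\delta/4$. Since $0\le A_z\le I$, its quadratic form is at most $\delta/2$ plus $2N'$ times the sum of the quadratic forms of these functions. Applying (10) with $\delta'=\delta/(4N'^2)$ proves (5). □

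### 6.4 Proofs of Theorems 4.1 and 4.2

**Lemma 6.2** *Let $E\subset Z$ be measurable with $|E|>\delta|Z|$. Put $N=\lceil4/\delta\rceil$ and let $0<h_0\le\rho/N$. Suppose that measurable $u_k:E\to[0,1]$ satisfy $\|A[u(z)]\|_{HS}\le B$ on $E$, and that*
$$\langle A[u(z)\vee u(z+h\mathbf e)]g_{z,h},g_{z,h}\rangle\ge\kappa/16$$
*whenever $z,z+h\mathbf e\in E$ and $h\ge h_0$. Then, for every $\varepsilon'>0$,*
$$Bh_0^{\nu/4-\varepsilon'}\ge c(d,\rho,\kappa,\varepsilon',\delta)>0 .$$

**Proof of Lemma 6.2:** The sets $E-jh_0\mathbf e$, $0\le j<N$, have total measure more than $4|Z|$. Their union has measure at most $2|Z|$. By Bonferroni's inequality, two of them intersect in measure at least $4|Z|/N^2$. Hence there is $h\in[h_0,Nh_0]$ such that $E'=E\cap(E-h\mathbf e)$ has at least this measure.

Put $v(z)=u(z)\vee u(z+h\mathbf e)$ on $E'$ and $v(z)=0$ elsewhere. Then $\|A[v(z)]\|_{HS}\le2B$, and the left side of (5) is at least $\kappa/(4N^2)$. Apply Proposition 3.3 with $\varepsilon'$ and $\kappa/(8N^2)$ in place of $\varepsilon$ and $\delta$. □

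**Proof of Theorem 4.1:** Let $b^2=n^{-2/(d+1)-\varepsilon}$, and let $\mathcal A$ be the relevant range of contrasts. By Proposition 3.1, the set
$$E=\{z\in Z:\ R_0(af_z)\le b^2\text{ for all }a\in\mathcal A\}$$
is closed, and the asserted bound holds outside it.

Suppose that $|E|>\delta|Z|$. For large $n$, Proposition 3.2 verifies the hypotheses of Lemma 6.2 with
$$u(z)=u(f_z),\qquad B=2\sqrt n\,b,\qquad h_0=16\kappa^{-2}b^2\log^4(e/b).$$
Since $\sqrt n\,b^{1+\nu/2}=n^{-\varepsilon(d+1)/4}$, the lemma gives
$$c\le n^{-\varepsilon(d+1)/4}\,b^{-2\varepsilon'}(\log n)^\nu .$$
For small enough $\varepsilon'$ the right side tends to zero. This is a contradiction for $n\ge n_0$. □

**Proof of Theorem 4.2:** Let $b^2=n^{-4/(d+3)-\varepsilon}$ and $E=\{z\in Z:R_*(f_z)<b^2\}$. For each fixed $v$, the set of $z$ at which the expression in (4) is below $b^2$ is open in $Z$. Countably many of these sets cover $E$. We can therefore choose $u(z)$ measurably on $E$ so that
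$$\|(S-A[u(z)])f_z\|\le b,\qquad\|A[u(z)]\|_{HS}\le\sqrt n\,b .$$

Let $z$ and $z'=z+h\mathbf e$ belong to $E$. Put $v=u(z)\vee u(z')$ and $g=f_{z'}-f_z$. The positive operator $S-A[v]$ is dominated by both $S-A[u(z)]$ and $S-A[u(z')]$. Hence
$$\langle(S-A[v])g,g\rangle\le2\langle(S-A[u(z)])f_z,f_z\rangle+2\langle(S-A[u(z')])f_{z'},f_{z'}\rangle\le4b .$$
It follows that $\langle A[v]g,g\rangle\ge\kappa h/2$ whenever $h\ge h_0=8b/\kappa$.

If $|E|>\delta|Z|$, Lemma 6.2 now gives
$$c\le\sqrt n\,b^{1+\nu/4-\varepsilon'}=n^{-\varepsilon(d+3)/8}b^{-\varepsilon'}.$$
This is false for small $\varepsilon'$ and large $n$. □

### 6.5 Proof of Proposition 4.1

We use a variant of the monoscale ridgelets of Candès (1999). It suffices to consider large $n$. Put $\ell=n^{-1/(\bar\alpha+\nu)}$ and $h=\ell^{\bar\alpha}=\ell^{-\nu}/n$.

*The frame.* Take smooth windows on $(0,1)$ whose squares sum to one. Let them be supported in intervals of length at most $\ell$, with lengths decreasing geometrically toward the endpoints. They can be chosen uniformly smooth after rescaling, with only $O(1/\ell)$ of the intervals meeting $[h,1-h]$.

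Their tensor products $\chi_B$ are supported in boxes $B\subset Q$. Call $B$ *retained* if it meets $[h,1-h]^\nu$. There are $O(\ell^{-\nu})$ retained boxes. Let $\tilde x\in[0,1]^\nu$ be the rescaled coordinate on $B$.

Choose a smooth real $\psi$ supported in $[1/4,1]$ with $\sum_{j\ge1}\psi(2^{-j}\eta)^2=1$ for $\eta\ge1$. For $j\ge1$, $s\in\mathbb Z^\nu$ and $t=0,\dots,2^j-1$, define
$$\phi_{B,j,s,t}(x,y)=\frac{\chi_B(x)}{\sqrt{2^j|B|}}\sum_{\eta=1}^\infty\psi(r)\,r^{\nu/2}e^{2\pi i\{\eta y-r(t+s\cdot\tilde x)\}},\qquad r=2^{-j}\eta .$$
Let $f^\eta(x)$ be the Fourier coefficients of $f$ in $y$. Parseval's identity, first in $t$ and then in $s$ with period $1/r\ge1$, gives
$$\sum_{j,s,t}|\langle f,\phi_{B,j,s,t}\rangle|^2=\sum_{\eta\ge1}\|\chi_Bf^\eta\|^2. \tag{11}$$
Thus the functions $\sqrt2\operatorname{Re}\phi$ and $\sqrt2\operatorname{Im}\phi$, together with the Haar basis for functions of $x$ alone, form a frame with $S=I$.

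*The coefficients.* Let $f=af_q\in\mathcal H(\alpha,L)$. By (11), the boxes that are not retained carry coefficient energy $O(h)$. On each retained box, replace $q$ by an affine Taylor approximation $q_B$, with error $O(h)$. By (11) again, the total squared change in the coefficients is $O(h)$.

After this replacement, $f^\eta=a(1-e^{-2\pi i\eta q_B})/(2\pi i\eta)$ on $B$. Each of the two terms has a phase $e^{-2\pi ir(t_0+s_0\cdot\tilde x)}$ with $|s_0|\le C2^j$. Integration in $\tilde x$ gives the Fourier transform of the rescaled window at $r(s_0-s)$. Poisson summation in $\eta$ then bounds the contribution of this term to the coefficient by
$$C_M|B|^{1/2}2^{-j/2}(1+|s-s_0|)^{-M}\big(1+\operatorname{dist}(t-t_0,2^j\mathbb Z)\big)^{-M}$$
for every $M$. Hence, for every $0<\beta<2$, the modified coefficients $c^*$ of each box satisfy $\sum|c^*|^\beta\le C_\beta$. Those with $2^j>n$ or $|s|>n^2$ have total energy $O(1/n)$ over all retained boxes.

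*The estimator.* Keep the $O(\ell^{-\nu})$ Haar coefficients at scales at least $\ell$. Since $f^0=aq$ is Lipschitz, this part has risk $O(\ell^2+\ell^{-\nu}/n)=O(h)$.

Soft threshold the coefficients with $B$ retained, $2^j\le n$ and $|s|\le n^2$ at the level $\lambda=(C_2\log n/n)^{1/2}$. Set all remaining coefficients to zero. Only polynomially many coefficients are thresholded, and each has noise variance at most $1/n$.

If the noise in a coefficient $c$ is at most $\lambda$ in absolute value, the error is at most $\min(|c|,2\lambda)$. Otherwise it is at most twice the absolute noise, and these cases contribute $O(1/n)$ in total when $C_2$ is large. Reconstruction has norm one, so
$$R(\hat f,f)\le Ch+C\sum\min(|c^*|^2,\lambda^2)\le Ch+C_\beta\,\ell^{-\nu}\lambda^{2-\beta}.$$
For small $\beta$ this is at most $Chn^\varepsilon$. □

### 6.6 Proof of Proposition 4.2

Let $\mathcal N$ be an $h$-net in $L_1(Q)$ for the admissible edges. Given $f=af_q$, choose $\bar f=af_{\bar q}$ with $\bar q\in\mathcal N$ and $\|f-\bar f\|^2\le4h$. The estimator $\tilde f$ minimizes $\|g\|^2-2Y(g)$ over the multiples $g$ of the $f_{q'}$, $q'\in\mathcal N$. Therefore
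$$\|\tilde f-\bar f\|^2\le2\langle f-\bar f,\tilde f-\bar f\rangle+2n^{-1/2}\xi(\tilde f-\bar f).$$
The difference $\tilde f-\bar f$ lies in one of $|\mathcal N|$ fixed subspaces of dimension at most two. The maximum of $|\mathcal N|$ variables with the $\chi^2_2$ law has mean at most $2(1+\log|\mathcal N|)$. Hence
$$R(\tilde f,f)\le C\{h+n^{-1}(1+\log|\mathcal N|)\}.$$
For the Hölder class, the standard entropy bound gives $\log|\mathcal N|\le Ch^{-\nu/\alpha}$, and we take $h=n^{-\alpha/(\alpha+\nu)}$. For the family (1), take $h=1/n$, so that $\log|\mathcal N|\le C\log n$.

For the lower bound, let $a=1$ and $\ell=n^{-1/(\alpha+\nu)}$. Add to the edge $1/2$ any subset of $\asymp\ell^{-\nu}$ disjoint smooth bumps of width $\ell$ and height $c\ell^\alpha$. The resulting functions form an orthogonal hypercube with squared side of order $1/n$. Under the uniform prior on its vertices, each coordinate contributes Bayes risk at least $c/n$. The total is at least $c\ell^{-\nu}/n=cn^{-\alpha/(\alpha+\nu)}$. □
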